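# INFERENCE ON SOCIAL EFFECTS IN SHORT DYNAMIC PANELS WHEN THE NETWORK IS UNKNOWN AND NEED NOT BE SPARSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear-in-means panel model with an autoregressive term and an unobserved row-normalized network. The model is stable, persistence is positive, the endogenous effect is nonnegative, and the exogenous effect is smaller in absolute value than the own effect. Two scalar impulse responses then identify both social effects on every network. For inference, the covariate is independent across agents, no agent is dominant, and there is no unobserved aggregate shock. One randomized treatment, followed for $T$ periods, gives finite-sample confidence sets through semidefinite programs. When the endogenous effect is bounded away from zero, their radius is $q^T$ in short panels and $N^{-\omega/2}$ once $T$ exceeds a multiple of $\log N$, up to powers of $\min(T,\log N)$. The numbers $q,\omega\in(0,1)$ are explicit. No procedure using the whole panel improves either exponent, in a class that allows Gaussian treatments and dependent errors with a large enough variance bound. With a covariate redrawn every period, the rate is $T^{-1/2}$ for all sufficiently large $N$, with no factor $\log N$. No link is estimated.

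*Keywords:* peer effects, unknown networks, dynamic panels, confidence sets, semidefinite programming, minimax rates.

## 1. Introduction

The outcomes of $N\ge2$ agents are recorded at dates $t=0,\dots,T$ and obey

$$y_{i,t}=\alpha_i+\rho y_{i,t-1}+\beta\sum_{j\ne i}w_{i,j}y_{j,t}+\eta z_{i,t}+\gamma\sum_{j\ne i}w_{i,j}z_{j,t}+u_{i,t},\tag{1.1}$$

$$w_{i,j}\ge0,\qquad w_{i,i}=0,\qquad \sum_j w_{i,j}=1,\tag{1.2}$$

$$\rho>0,\qquad\beta\ge0,\qquad\rho+\beta<1,\qquad|\gamma|<|\eta|.\tag{1.3}$$

The network $W=(w_{i,j})$ is fixed over time and unobserved. It may be directed, weighted and dense. The parameter of interest is $\theta=(\rho,\beta,\eta,\gamma)$, where $\beta$ and $\gamma$ are the endogenous and exogenous social effects of Manski (1993). Equation (1.1) is the autoregressive specification (4.44) of Gautier (2015), with a common matrix for the two effects as in Bramoullé, Djebbari and Fortin (2009).

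Gautier (2015) estimates all the links under sparsity and obtains the social effects as row sums. The error bounds are multiples of $\sqrt{\log N/T}$ and depend on sensitivities that are assumed to be bounded below. That paper points out that long panels are rare and that a fixed network is more credible over a short horizon. The question is therefore what can be learned about $\beta$ and $\gamma$ when the panel is too short to learn $W$.

The autoregressive term, which is a side extension there, provides an answer. A shock given to everyone decays at rate $\rho/(1-\beta)$. If the network had no feedback loops, the effect of an agent's own shock on her outcome would decay at rate $\rho$, and the two rates would give $\beta$. Loops invalidate this comparison. For disjoint pairs, for instance, the two rates coincide in the long run. The effect of the loops is an infinite-dimensional nuisance parameter. This paper shows that it can be removed and determines the cost of doing so.

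1. The two responses identify $\theta$ globally under (1.2) and (1.3), with no other condition on $W$ (Theorem 2.1).

2. Suppose that a treatment is randomized once. There is a confidence set with finite-sample coverage that shrinks to $\theta$ as $\min(N,T)\to\infty$. For $\beta$ bounded away from zero, its radius is at most
$$CT^5q^T\ \text{ if }T\le c\log N,\qquad C(\log N)^6N^{-\omega/2}\ \text{ if }T\ge C\log N.$$
Here $q=\max\{\beta,\ |\gamma+\beta\eta|/|\eta+\beta\gamma|\}$, and $\omega$ is given in (3.2) (Theorem 4.1). When $\gamma=0$, one has $q=\beta$. If moreover $\rho=\beta$, then $N^{-\omega/2}=N^{-1/4}$.

3. For large $N$ and every $T\ge2$, the radius is optimal up to a power of $\min(T,\log N)$, among all procedures that use the individual data. If $|\gamma|>|\eta|$, rates of this kind are impossible (Theorem 5.1). These lower bounds use Gaussian treatments and dependent errors with a large enough variance bound.

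4. If instead the covariate is redrawn independently at each date, and $\beta$ is bounded away from zero, the optimal rate is $T^{-1/2}$ as soon as $N$ exceeds a power of $T$ (Theorems 4.2 and 5.2).

Items 2 to 4 assume a covariate that is independent across agents, no dominant agent, and no unobserved aggregate shock or trend. Together with $\rho>0$ and the absence of lagged peer outcomes from (1.1), these conditions replace sparsity. The methods cited next do not need a lag or a randomized covariate, so the two sets of assumptions are not nested.

Most work on unknown networks proceeds through the links. This includes Manresa (2016), Rose (2018) and Chernozhukov, Huang and Wang (2022), which all use a form of sparsity. De Paula, Rasul and Souza (2025) study identification without sparsity, from the whole $N\times N$ reduced form, when the diagonal of $W^2$ is not constant. Juodis, Kapetanios and Sarafidis (2026) obtain oracle inference when each agent has a bounded number of links, all much larger than $\sqrt{\log N/T}$. Lewbel, Qu and Tang (2023) avoid estimating links by observing many small groups. For one large network and fixed $T$, Boot and Juodis (2026) test for the absence of peer effects but do not estimate them.

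Comparing individual and aggregate responses is the idea behind the social multiplier of Glaeser, Sacerdote and Scheinkman (2003); see also Graham and Hahn (2005). Direct and total treatment effects under unknown interference are estimated by Sävje, Aronow and Hudgens (2021) and Yu et al. (2022). Shirani and Bayati (2024) use the dynamics of sample means to estimate total effects under a random interference matrix. Reading a distribution of roots or a network spectrum from observed dynamics appears in Robinson (1978) and Mauroy and Hendrickx (2017).

Several tools are also borrowed. The modulus of continuity follows Donoho (1994). Fractional exponents are typical of noisy analytic continuation (Demanet and Townsend (2019)), and Polyanskiy, Suresh and Wu (2017) derive minimax rates from the three-lines theorem. Hiding dependence by a random relabeling goes back to the broken sample problem (Bai and Hsing (2005)).

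## 2. Identification without sparsity

Let $r=\rho/(1-\beta)<1$. The response of the vector $y_t$ to the vector $z_1$ is

$$\Pi_t=\rho^{t-1}(I-\beta W)^{-t}(\eta I+\gamma W),\qquad t\ge1.$$

In the terminology of LeSage and Pace (2009), the direct response is $d_t=\operatorname{tr}(\Pi_t)/N$. The total response is $m_t=r^{t-1}(\eta+\gamma)/(1-\beta)$, and it satisfies $\Pi_t\mathbf 1=m_t\mathbf 1$.

Let $\mathcal C$ be the class of analytic functions $\varphi$ on the open unit disk with real Taylor coefficients, positive real part and $\varphi(0)=1$. By the Schwarz lemma,

$$\max\left\{|\varphi(x)|,\frac1{|\varphi(x)|}\right\}\le\frac2{1-|x|},\qquad|\varphi(x)-1|\le\frac{2|x|}{1-|x|}.\tag{2.1}$$

Put $x_\theta(\zeta)=\beta/(1-\rho\zeta)$ and, for $|\zeta|<1/r$,

$$F_{\theta,\varphi}(\zeta)=\frac{\eta+\gamma}{1-\beta-\rho\zeta}-\frac{\eta\beta+\gamma(1-\rho\zeta)}{(1-\beta-\rho\zeta)^2}\,\varphi(x_\theta(\zeta)).\tag{2.2}$$

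Finally, with $p_k=\operatorname{tr}(W^k)/N$, define

$$H_W(x)=\frac1N\operatorname{tr}\left[(I-W)(I-xW)^{-1}\right]=\sum_{k\ge0}(p_k-p_{k+1})x^k,\qquad\varphi_W(x)=(1-x)H_W(x).$$

**Lemma 2.1.** *Under (1.2), $\varphi_W\in\mathcal C$ and $\sum_{t\ge1}d_t\zeta^{t-1}=F_{\theta,\varphi_W}(\zeta)$.*

**Proof.** The function $\varphi_W$ is the average of $(1-x)(1-w)/(1-xw)$ over the eigenvalues $w$ of $W$, which satisfy $|w|\le1$. This term vanishes for $w=1$. Otherwise its reciprocal is
$$\frac1{1-x}+\frac1{1-w}-1,$$
which has positive real part. Since $\operatorname{tr}W=0$, some eigenvalue differs from 1 and $\varphi_W(0)=1$.

The generating function of $(d_t)$ is the average of $(\eta+\gamma w)/(1-\beta w-\rho\zeta)$. With $x=x_\theta(\zeta)$,
$$\frac{\eta+\gamma}{1-\beta-\rho\zeta}-\frac{\eta+\gamma w}{1-\beta w-\rho\zeta}=\frac{\eta\beta+\gamma(1-\rho\zeta)}{(1-\beta-\rho\zeta)^2}\cdot\frac{(1-x)(1-w)}{1-xw},$$
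and averaging gives (2.2). □

Thus the network enters only through a factor that has no zeros and equals 1 at the origin. To use this, pass to the coordinates

$$\tau=(\tau_1,\tau_2,\tau_3,\tau_4)=\rho^{-1}(1-\beta,\ \eta+\gamma,\ \beta,\ \gamma).$$

The map $\theta\mapsto\tau$ has a smooth inverse, because $1/\rho=\tau_1+\tau_3$. The total response gives $\tau_1=m_1/m_2$ and $\tau_2=m_1^2/m_2\ne0$.

Take two pairs $(\theta,\varphi)$ and $(\theta',\varphi')$ with $\beta>0$. Primes never denote derivatives. Set

$$\lambda=\frac{\tau_3'}{\tau_3},\qquad\chi=1+\frac{\tau_1-\tau_1'}{\tau_3},\qquad M(x)=\frac{\lambda x}{1-(\chi-\lambda)x},$$

$$\ell(x)=\tau_4(1-x)+\tau_2x=\frac{\gamma+\eta x}\rho,\qquad\ell'(x)=\tau_4'(1-\chi x)+\tau_2'\lambda x.$$

The zero of $\ell$ is $x_0=-\gamma/\eta\in(-1,1)$. For $x=x_\theta(\zeta)$ one has $\tau_1'-\zeta=\tau_3(1-\chi x)/x$. Hence $x_{\theta'}(\zeta)=M(x)$ and

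$$\frac{\tau_3}xF_{\theta',\varphi'}(\zeta)=\frac{\tau_2'}{1-\chi x}-\frac{\ell'(x)\varphi'(M(x))}{(1-\chi x)^2}.\tag{2.3}$$

The same formula holds for $(\theta,\varphi)$ with $\lambda=\chi=1$. Subtracting the two gives

$$f(x):=\ell'(x)-\ell(x)g(x)+h(x)=\frac{\tau_3(1-\chi x)^2}{x\,\varphi'(M(x))}\,(F_{\theta,\varphi}-F_{\theta',\varphi'})(\zeta),\tag{2.4}$$

where
$$g(x)=\frac{(1-\chi x)^2\varphi(x)}{(1-x)^2\varphi'(M(x))},\qquad h(x)=\frac{1-\chi x}{\varphi'(M(x))}\left(\tau_2\frac{1-\chi x}{1-x}-\tau_2'\right).$$

Note that $g(0)=1$. Note also that

$$|M(x)|\le(\lambda+|\chi-\lambda|)\,|x|\quad\text{whenever the right-hand side is less than }1.\tag{2.5}$$

**Theorem 2.1.** *Let $(\theta,W)$ and $(\theta',W')$ satisfy (1.2) and (1.3), with possibly different population sizes. If they have the same sequences $(m_t)$ and $(d_t)$, then $\theta=\theta'$.*

**Proof.** The coordinates $\tau_1$ and $\tau_2$ agree. If $\beta=\beta'=0$, the relation $d_1=\eta$ completes the proof.

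Otherwise, order the two pairs so that $\beta>0$ and $\lambda\le1$. Then $\chi=1$, $h=0$ and $|M(x)|\le|x|$. Since $\varphi_{W'}$ has no zeros, $g$ and $f$ are analytic on the unit disk. By (2.4), $f$ vanishes near $\beta$, hence everywhere. The affine function $\ell'-\ell=\ell(g-1)$ is therefore divisible by $x(x-x_0)$, so it is zero. Its values at 0 and 1 give $\tau_4'=\tau_4$ and $\lambda=1$. □

## 3. Notations

From now on, $\Theta$ is a known compact subset of the region (1.3). Put $\bar r=\max_\Theta r$ and $L=\max_\Theta(|\eta|+|\gamma|)/(1-\beta)$. The Euclidean norm is $|\cdot|_2$. For $n\ge2$, $d(\theta,\varphi)\in\mathbb R^n$ collects the first $n$ Taylor coefficients of $F_{\theta,\varphi}$, and $m(\theta)=(m_1,m_2)$.

The remaining notation requires $\beta>0$. The image of $\{|\zeta|\le1\}$ under $x_\theta$ is the closed disk $\mathcal D$ with diameter $[\beta/(1+\rho),\beta/(1-\rho)]\subset(0,1)$. For $f$ analytic near $\mathcal D$, $\|f\|_n$ is the Euclidean norm of the first $n$ Taylor coefficients of $f(x_\theta(\zeta))$ at $\zeta=0$. It vanishes exactly when $f$ has a zero of order at least $n$ at $\beta$. Parseval's identity gives

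$$\|f_1f_2\|_n\le\|f_2\|_n\sup_{\mathcal D}|f_1|,\qquad\|f\|_n\le\sup_{\mathcal D}|f|.\tag{3.1}$$

Let $\mathcal If$ be the affine function such that $f-\mathcal If$ is divisible by $x(x-x_0)$, and let $|\mathcal If|=\max_{x\in[-1,1]}|\mathcal If(x)|$. If $|f|\le B$ within distance $\delta\le1$ of the segment joining 0 and $x_0$, Cauchy's inequality gives $|\mathcal If|\le2B/\delta$.

For $a\in(0,1)$, write $b_a(x)=(x-a)/(1-ax)$ and $q(a)=\max\{a,|b_a(x_0)|\}$. With $v_\pm=\operatorname{artanh}(\beta/(1\mp\rho))$, define

$$a_*=\tanh\frac{v_++v_-}2,\qquad s_*=\tanh\frac{v_+-v_-}2,\qquad q=q(\beta),\qquad\omega=\frac{\log q(a_*)}{\log s_*}.\tag{3.2}$$

Then $\mathcal D=\{|b_{a_*}|\le s_*\}$. Since $s_*<a_*$, both $q$ and $\omega$ lie in $(0,1)$.

The letters $c$ and $C$ denote positive constants that may change between lines. They may depend on $\Theta$, on a lower bound $\beta_0>0$ for $\beta$, on the confidence level and on the constants in the assumptions. They never depend on $N$, $T$, $n$ or $W$.

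## 4. Approach based on semidefinite programming

**4.1. Confidence set.** Given estimates $\widehat m\in\mathbb R^2$, $\widehat d\in\mathbb R^n$ and tolerances $\Delta,\epsilon>0$, let

$$\widehat{\mathcal S}=\left\{\theta'\in\Theta:\ |\widehat m-m(\theta')|_2\le\Delta,\ \text{ and }\ |\widehat d-d(\theta',\varphi')|_2\le\epsilon\text{ for some }\varphi'\in\mathcal C\right\}.$$

Any point of $\widehat{\mathcal S}$ serves as an estimator. By Lemma 2.1, the set contains $\theta$ on the event
$$\mathcal G=\left\{|\widehat m-m(\theta)|_2\le\Delta,\ |\widehat d-d(\theta,\varphi_W)|_2\le\epsilon\right\}.$$

Membership is a convex feasibility problem. The vector $d(\theta',\varphi')$ is affine in the polynomial $\psi$ formed by the first $n$ Taylor terms of $\varphi'(x_{\theta'}(\zeta))$. If $\beta'=0$, then $\psi=1$. If $\beta'>0$, the Nevanlinna–Pick theorem with multiple nodes (see Sarason (1967)) states that a real polynomial $\psi$ of degree less than $n$ arises from some $\varphi'\in\mathcal C$ if and only if

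$$\begin{pmatrix}P&p\\p^{\top}&2\end{pmatrix}\succeq0.$$

Here, for $0\le j,k<n$, $p_j$ is the coefficient of $\zeta^j$ in $1+\psi(\zeta)$, and $P_{j,k}$ is the coefficient of $\zeta_1^j\zeta_2^k$ in
$$\frac{\psi(\zeta_1)+\psi(\zeta_2)}{1-x_{\theta'}(\zeta_1)x_{\theta'}(\zeta_2)}.$$
Each $\theta'$ is thus checked by a semidefinite program in $n$ variables. This fact is used only for computation.

**4.2. Sensitivity characteristic.** Call $f$ *admissible* if it is analytic on the unit disk, has real Taylor coefficients, and satisfies $|f|\le1$ and $\|f\|_n\le\epsilon$. Accuracy is governed by

$$\mathcal R_\theta(n,\epsilon)=\sup\{|\mathcal If|:\ f\text{ admissible}\}.$$

This quantity involves neither the network nor the data. It is at most $C$, and $\mathcal R_\theta(n,t\epsilon)\le t\mathcal R_\theta(n,\epsilon)$ for $t\ge1$.

**Proposition 4.1.** *For $\theta\in\Theta$ with $\beta\ge\beta_0$, $n\ge2$ and $0<\epsilon\le1$,*

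(i) $\ cq^n\le\mathcal R_\theta(n,\epsilon)\le Cnq^n+C^n\epsilon$,

(ii) $\ c\epsilon^\omega\le\mathcal R_\theta(n,\epsilon)\le Cn^{3/2}(\epsilon+r^n)^\omega$.

The next result is the quantitative form of Theorem 2.1. It does not assume that $\theta'$ is close to $\theta$.

**Proposition 4.2.** *Fix $A\ge1$, and let $n\ge2$, $0<\epsilon\le Ae^{-n/A}$ and $\Delta\le An^{-2}$. Let $\theta,\theta'\in\Theta$ with $\beta\ge\beta_0$, and let $\varphi,\varphi'\in\mathcal C$. If $|m(\theta)-m(\theta')|_2\le\Delta$ and $|d(\theta,\varphi)-d(\theta',\varphi')|_2\le\epsilon$, then*
$$|\theta-\theta'|_2\le C\left(\Delta+n^3\mathcal R_\theta(n,\epsilon)\right),$$
*where $C$ also depends on $A$.*

**4.3. Choice of the tolerances.** Two designs are considered. In both, $\mu$ is known, and the variables $\xi$ are independent with mean 0, variance 1 and fourth moment at most $\mu_4$.

- *Design A (one randomization).* $z_{i,1}=\mu+\xi_i$ with $\mu\ne0$, and $z_{i,t}=0$ for $t\ne1$. A rescaled binary treatment is an example.
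- *Design B (stationary panel).* $z_{i,t}=\mu+\xi_{i,t}$ for all $t\in\mathbb Z$.

The outcome that would prevail without the covariate is $y_t^0=y_t-\sum_{k\ge1}\Pi_kz_{t+1-k}$. Write $e_t=y^0_t-y^0_0$.

**Assumption 4.1.** *For known constants $\sigma$ and $\kappa\ge1$:*

(i) *$(e_t)_{t\le T}$ is independent of $z$, with $\mathbb E|e_t|_2^2\le\sigma^2N$ and $\mathbb E(\mathbf 1^{\top}e_t)^2\le\sigma^2N$;*

(ii) *$|(W^k)^{\top}\mathbf 1|_2^2\le\kappa^2N$ for all $k\ge0$.*

Part (ii) rules out dominant agents. It holds with $\kappa=1$ when $W$ is doubly stochastic. For a row-normalized undirected graph, it holds with $\kappa$ equal to the root mean square degree divided by the minimum degree.

Given (ii), part (i) holds if the process started in the infinite past, $u$ is independent of $z$, and $\mathbb E[u_tu_t^{\top}]\preceq\sigma_u^2I$. The triangle inequality then gives $\sigma=2\kappa\sigma_u/(1-\rho-\beta)$. The fixed effects and the serial dependence of $u$ are unrestricted.

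In Design A, take
$$\widehat d_t=\frac{\xi^{\top}(y_t-y_0)}N,\qquad\widehat m_t=\frac{\mathbf 1^{\top}(y_t-y_0)}{\mu N},\qquad\epsilon=v\sqrt{\frac{2n}{\alpha N}},\qquad\Delta=\frac{2v}{\sqrt{\alpha N}},$$
where $v=\max\{(\sqrt{2\mu_4}+|\mu|)L+\sigma,\ (\kappa L+\sigma)/|\mu|\}$. For a binary treatment, these estimates use only the outcome totals of the treated and control groups.

In Design B, put $S=T-n+1$ and take
$$\widehat d_k=\frac1{NS}\sum_{t=1}^S\xi_t^{\top}(y_{t+k-1}-y_0),\qquad\widehat m_k=\frac1{NS}\sum_{t=1}^S\xi_t^{\top}\mathbf 1\mathbf 1^{\top}(y_{t+k-1}-y_0),$$
$$\epsilon=v\sqrt{\frac{2n}{\alpha NS}},\qquad\Delta=\frac{2v}{\sqrt{\alpha S}},\qquad v=\kappa L\sqrt{\frac{8\mu_4}{1-\bar r^2}}+\sigma.$$

**Lemma 4.1.** *Under Assumption 4.1, in both designs, $\mathbb P(\mathcal G)\ge1-\alpha$ for every $\theta\in\Theta$ and $2\le n\le T$.*

**4.4. Rates of convergence.** Write $\operatorname{rad}(\widehat{\mathcal S})=\sup_{\theta'\in\widehat{\mathcal S}}|\theta'-\theta|_2$. In Design A, with $T\ge2$, the number of responses used is

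$$n=\min\{T,n_N\},\qquad n_N=1+\left\lceil\frac{\log N}{\log(1/\bar r)}\right\rceil.\tag{4.1}$$

**Theorem 4.1.** *Consider Design A under Assumption 4.1, with $\theta\in\Theta$. On the event $\mathcal G$, which has probability at least $1-\alpha$, the set $\widehat{\mathcal S}$ contains $\theta$ and the following hold.*

(i) *If $\beta\ge\beta_0$, then*
$$\operatorname{rad}(\widehat{\mathcal S})\le Cn^4\,\mathcal R_\theta(n,N^{-1/2})\le Ce^{-cn}.$$
*In particular, the radius is at most $CT^5q^T$ if $T\le c\log N$, and at most $C(\log N)^6N^{-\omega/2}$ if $T\ge n_N$.*

(ii) *Uniformly over $\Theta$, including $\beta=0$, the radius tends to zero as $\min(N,T)\to\infty$.*

The construction in Design A does not use $\beta_0$, $q$ or $\omega$, so the set adapts to the unknown exponents.

**Theorem 4.2.** *Consider Design B under Assumption 4.1, with $\theta\in\Theta$ and $\beta\ge\beta_0$. Let $n=\lceil A_0\log T\rceil$, where $r^{A_0\omega}\le1/e$ on $\Theta\cap\{\beta\ge\beta_0\}$, and let $T$ be large enough that $2\le n\le T/2$. With probability at least $1-\alpha$, $\theta\in\widehat{\mathcal S}$ and*
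$$\operatorname{rad}(\widehat{\mathcal S})\le C\left(T^{-1/2}+(\log T)^5(NT)^{-\omega/2}\right).$$
*The bound is $CT^{-1/2}$ whenever $N^\omega\ge T^{1-\omega}(\log T)^{10}$.*

**4.5. Discussion and other specifications.** The constants and the powers of $n$ are not optimized, so the theorems determine exponents and say little about widths in small samples. Unlike the sets of Gautier (2015), $\widehat{\mathcal S}$ requires a bound on the noise and a search over four parameters.

Other covariates can be left in $u_{i,t}$, each with its own matrix of exogenous effects, provided Assumption 4.1 holds. If the treatment of Design A is permanent, then $y_t-y_{t-1}=\Pi_tz_1+e_t-e_{t-1}$. Theorem 4.1 then applies with $y_t-y_{t-1}$ in place of $y_t-y_0$ and $2\sigma$ in place of $\sigma$.

## 5. Lower bounds

The set $\widehat{\mathcal S}$ reduces the panel to $n+2$ averages. This section shows that, in the worst case, the rest of the data does not improve the exponents.

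Consider the laws of the complete data $(y_{i,t},z_{i,t})$ that satisfy (1.1), (1.2) and Assumption 4.1, with $\kappa=1$ and Gaussian $\xi$. Say that $\theta$ and $\theta'$ are *indistinguishable* if some mixture of such laws with parameter $\theta$ is within total variation distance $1/4$ of some mixture with parameter $\theta'$. Two consequences follow.

- Every estimator of $\beta$ errs by at least $|\beta-\beta'|/2$ with probability at least $3/8$, under one of these laws.
- Every confidence interval for $\beta$ with uniform coverage $1-\alpha$ has length at least $|\beta-\beta'|$ with probability at least $3/4-2\alpha$, under one of the laws with parameter $\theta$.

In this section the constants may depend on $\theta$.

**Theorem 5.1.** *Consider Design A, with $n$ as in (4.1). For each $\theta$ below, there are $\sigma_0$ and $N_0$ such that the conclusion holds for all $\sigma\ge\sigma_0$, $N\ge N_0$ and $T\ge2$.*

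(i) *If $\theta$ is interior to $\Theta$, it is indistinguishable from some $\theta'\in\Theta$ with*
$$cn^{-7}\mathcal R_\theta(n,N^{-1/2})\le|\beta'-\beta|\le|\theta'-\theta|_2\le C\mathcal R_\theta(n,N^{-1/2}).$$
*In particular, $|\beta'-\beta|\ge cn^{-7}\max\{q^n,N^{-\omega/2}\}$.*

(ii) *Let $\rho,\beta>0$, $\rho+\beta<1$ and $|\gamma|>|\eta|$, and take $\bar r=r$ in (4.1). Then $\theta$ is indistinguishable from some $\theta'$ with $cn^{-7}\le|\beta'-\beta|\le|\theta'-\theta|_2\le Cn^{-7}$.*

*The networks used have at most $Cn$ links per agent.*

Part (i) matches Theorem 4.1 up to a power of $n$, including in the transition range where $T$ is of order $\log N$. It also shows that, in this class, $\beta$ cannot be estimated consistently with fixed $T$. Part (ii) shows that the last restriction in (1.3) cannot be dropped. The proof uses dependent errors. Whether better exponents are possible when the errors are known to be i.i.d. is not settled here.

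**Theorem 5.2.** *In Design B, for all $\sigma>0$ and $N,T\ge2$, every interior point $\theta$ of $\Theta$ is indistinguishable from some $\theta'\in\Theta$ with $|\beta'-\beta|\ge cT^{-1/2}$.*

## 6. Appendix

Let $\mathcal Tf$ be the Taylor polynomial of $f$ at $\beta$ of degree less than $n$. Fix $x_1<1$ such that $\{|x|\le x_1\}$ contains $\mathcal D$ and a $c$-neighborhood of the segment joining 0 and $x_0$. Put $x_2=(1+x_1)/2$.

**Lemma 6.1.** *On the closed unit disk, $|\mathcal Tf|\le C^n\|f\|_n$.*

**Proof.** Let $P(\zeta)$ consist of the first $n$ Taylor terms of $f(x_\theta(\zeta))$. The inverse of $x_\theta$ is $\zeta(x)=(x-\beta)/(\rho x)$, and $\mathcal Tf=\mathcal T(P\circ\zeta)$. For $|x-\beta|\le\beta\rho/2$ one has $|\zeta(x)|\le1$, so $|P(\zeta(x))|\le\sqrt n\|f\|_n$. The coefficient of $(x-\beta)^j$ is therefore at most $\sqrt n\|f\|_n(2/(\beta\rho))^j$ in absolute value. Sum over $j<n$. □

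**Proof of Proposition 4.1.** *Lower bounds.* The functions $xb_a^k$ and $(x-x_0)b_a^k/2$ are bounded by 1. Their interpolants are $xb_a(x_0)^k$ and $(x-x_0)b_a(0)^k/2$, one of which has norm at least $q(a)^k/2$. For $a=\beta$ and $k=n$, both functions have $\|\cdot\|_n=0$. For $a=a_*$ and $k=\lceil\log\epsilon/\log s_*\rceil$, both are bounded by $\epsilon$ on $\mathcal D$. This gives the two lower bounds.

*Upper bound in (i).* Write an admissible $f$ as $\mathcal Tf+b_\beta^nf_1$. By Lemma 6.1 and the maximum principle, $|f_1|\le1+C^n\epsilon$. Since $b_\beta$ is monotone on $(-1,1)$, one has $|b_\beta|\le q$ on the segment joining 0 and $x_0$. Hence $|b_\beta|\le q(1+1/n)$ within distance $c/n$ of the segment, and
$$|\mathcal If|\le C^n\epsilon+Cnq^n(1+C^n\epsilon).$$

*Upper bound in (ii).* The function $f(x_\theta(\zeta))$ is bounded by 1 for $|\zeta|<1/r$, so its $j$th coefficient is at most $r^j$ in absolute value. Therefore $|f|\le B:=\sqrt n\,\epsilon+r^n/(1-r)$ on $\mathcal D$. If $B\ge1$, the claim follows from $\mathcal R_\theta\le C$. Otherwise, Hadamard's three-circles theorem in the variable $b_{a_*}(x)$ gives
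$$|f|\le B^{\omega(1-1/n)}\le B^\omega/r\qquad\text{on }\{|b_{a_*}|\le q(a_*)^{1-1/n}\},$$
where the second inequality uses $B\ge r^n$. This set contains a $c/n$-neighborhood of the segment, so $|\mathcal If|\le CnB^\omega$. □

**Proof of Proposition 4.2.** Since $\Theta$ is bounded and $\mathcal R_\theta\ge c\beta_0^n$, one may assume that $n$ exceeds any given constant. The total responses give $|\tau_1-\tau_1'|+|\tau_2-\tau_2'|\le C\Delta$. Thus $|\chi-1|\le C\Delta\le1/(6n)$.

*Case 1: $\lambda\le1+1/(6n)$.* Here $\lambda+|\chi-\lambda|\le1+1/(2n)$. For $|x|\le1-1/n$, (2.5) gives $|M(x)|\le1-1/(2n)$, and one also has $|1-\chi x|\le2|1-x|$. By (2.1), the function $f$ of (2.4) is analytic on this disk and bounded by $Cn^2$.

On $\{|x|\le x_1\}$, $1/\varphi'(M(x))$ is bounded by $C$ and $|h|\le C\Delta$. From (2.4) and (3.1), $\|f\|_n\le C\epsilon$. Since $\ell(g-1)$ is divisible by $x(x-x_0)$,

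$$\ell'-\ell=\mathcal If-\mathcal Ih,\qquad|\mathcal Ih|\le C\Delta.\tag{6.1}$$

The next step replaces $f$ by a polynomial. Let $K=kn$ for an integer constant $k$. Let $f_K$ be the Taylor polynomial of $f$ at 0 of degree less than $K$, and put $R=f-f_K$. Cauchy's inequalities give
$$|f_K|\le Ck4^kn^3\ \text{ on the unit disk},\qquad|R|\le Cn^2(x_1/x_2)^K\ \text{ on }\{|x|\le x_1\}.$$
By Lemma 6.1, $k$ can be fixed so large that $|R|\le\beta_0^n$ on $\{|x|\le x_1\}$ and $|\mathcal TR|\le\beta_0^n$ on the unit disk.

The polynomial $\widetilde f=f_K+\mathcal TR$ satisfies $\|\widetilde f\|_n=\|f\|_n$, so $\widetilde f/(Cn^3)$ is admissible. Therefore
$$|\mathcal If|\le|\mathcal I\widetilde f|+C\beta_0^n\le Cn^3\mathcal R_\theta(n,\epsilon).$$
The values of $\ell'-\ell$ at 0 and 1 are $\tau_4'-\tau_4$ and $\tau_2(\lambda-1)+O(\Delta)$. With (6.1), this bounds $|\tau-\tau'|_2$, and hence $|\theta-\theta'|_2$, as claimed.

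*Case 2: $\lambda>1+1/(6n)$.* Then $|\theta-\theta'|_2\ge c/n$ and $\beta'\ge\beta_0\min_\Theta\rho$. Case 1 applies with the two pairs exchanged and this smaller value of $\beta_0$. Together with Proposition 4.1(ii), it yields
$$c/n\le C\left(n^{-2}+n^5e^{-cn}\right).$$
This is impossible for large $n$. □

**Proof of Lemma 4.1.** The matrix $\Pi_t$ is a power series in $W$ whose coefficients have absolute sum at most $L\bar r^{t-1}$. With $\|\cdot\|_F$ the Frobenius norm, this gives

$$\|\Pi_t\|_F\le L\bar r^{t-1}\sqrt N,\qquad|\Pi_t^{\top}\mathbf 1|_2\le\kappa L\bar r^{t-1}\sqrt N.\tag{6.2}$$

Also, $\operatorname{Var}(\xi^{\top}Q\xi)\le2\mu_4\|Q\|_F^2$ for every matrix $Q$.

In Design A, $y_t-y_0=\mu m_t\mathbf 1+\Pi_t\xi+e_t$, so
$$N(\widehat d_t-d_t)=(\xi^{\top}\Pi_t\xi-\operatorname{tr}\Pi_t)+\mu m_t\mathbf 1^{\top}\xi+\xi^{\top}e_t,\qquad\mu N(\widehat m_t-m_t)=\mathbf 1^{\top}\Pi_t\xi+\mathbf 1^{\top}e_t.$$
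Both mean squared errors are at most $v^2/N$.

In Design B, set $\Pi_j=0$ for $j\le0$. Then
$$y_{t+k-1}-y_0=e_{t+k-1}+\sum_{s\in\mathbb Z}(\Pi_{t+k-s}-\Pi_{1-s})\xi_s.$$
For $J\in\{I,\mathbf 1\mathbf 1^{\top}\}$, the sum $\sum_{t=1}^S\xi_t^{\top}J(y_{t+k-1}-y_0)$ has two parts. The first is linear in $\xi$ and has second moment $\sum_t\mathbb E|Je_{t+k-1}|_2^2$. The second is a quadratic form with mean $S\operatorname{tr}(J\Pi_k)$ and variance at most $8\mu_4S\sum_j\|J\Pi_j\|_F^2$. By (6.2), the mean squared errors of $\widehat d_k$ and $\widehat m_k$ are at most $v^2/(NS)$ and $v^2/S$.

In both designs, Markov's inequality shows that each condition defining $\mathcal G$ fails with probability at most $\alpha/2$. □

**Proof of Theorems 4.1 and 4.2.** On $\mathcal G$, each $\theta'\in\widehat{\mathcal S}$ satisfies the hypotheses of Proposition 4.2 with $\varphi=\varphi_W$ and tolerances $2\Delta$ and $2\epsilon$. The size conditions on the tolerances hold because $n\le C\log N$ in Design A and $n\le C\log T$ in Design B.

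In Design A, $\mathcal R_\theta(n,2\epsilon)\le C\sqrt n\,\mathcal R_\theta(n,N^{-1/2})$ and $\Delta\le C\mathcal R_\theta(n,N^{-1/2})$. This gives the first inequality in Theorem 4.1(i). The others follow from Proposition 4.1, because $C^TN^{-1/2}\le q^T$ when $T\le c\log N$, and $r^n\le1/N$ when $n=n_N$.

For Theorem 4.1(ii), fix any $\beta_0>0$. If $\max(\beta,\beta')\ge\beta_0$, Proposition 4.2 applies in one of the two orders and gives $|\theta-\theta'|_2\le Ce^{-cn}$. Otherwise, (2.1) and (2.2) show that the first direct responses of the two pairs are $\eta+O(\beta_0)$ and $\eta'+O(\beta_0)$. Together with the bounds on $\tau_1-\tau_1'$ and $\tau_2-\tau_2'$, this gives $|\theta-\theta'|_2\le C(\beta_0+\epsilon+\Delta)$, with $C$ independent of $\beta_0$. Let $\min(N,T)\to\infty$, and then $\beta_0\to0$.

In Design B, $r^{n\omega}\le1/T$. Proposition 4.1(ii) gives
$$n^3\mathcal R_\theta(n,2\epsilon)\le Cn^5\left((NT)^{-\omega/2}+T^{-1}\right),$$
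which proves Theorem 4.2. □

The proof of Theorem 5.1 needs two lemmas. The first builds networks with prescribed feedback.

**Lemma 6.2.** *Let $K\ge2$, $N>K^3$ and $\nu=1/(25K^4)$. Let $P$ range over the real polynomials of degree less than $K$ with $P(0)=0$ and coefficients in $[-\nu/K,\nu/K]$. There are circulant networks $W[P]$, continuous in $P$ and with at most $K+1$ links per agent, such that*
$$H_{W[P]}=H_{W[0]}+P+O(x^K).$$

**Proof.** The coefficients of $H_W$ are $p_k-p_{k+1}$, with $p_0=1$ and $p_1=0$. It is therefore enough to achieve $p_k=2\nu-\sum_{j<k}P_j$ for $2\le k\le K$. These targets lie in $[\nu,3\nu]$.

Let $W$ be the transition matrix of a random walk on $\mathbb Z/N\mathbb Z$. Its step is $+1$ with probability $a_0=1-1/K$. It is $1-j$ with probability $a_j$, for $2\le j\le K$. It is $K^2$ with the remaining probability.

A path of at most $K$ steps that uses the step $K^2$ has displacement in $(0,N)$, so it does not return. Any other such path returns only if its displacement is zero. Hence, for $k\le K$, $p_k$ is the coefficient of $x^k$ in $(a_0+\sum_{j\ge2}a_jx^j)^k$. That is,
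$$p_k=ka_0^{k-1}a_k+Q_k,$$
where $Q_k$ is a polynomial in $a_2,\dots,a_{k-2}$ that collects the terms with at least two backward steps.

Solve these equations in increasing order of $k$. If the earlier $a_j$ lie in $[0,5\nu]$, then
$$0\le Q_k\le\sum_{l\ge2}\binom kl(5K\nu)^l\le(5K^2\nu)^2=\nu.$$
Since $a_0^{k-1}\ge1/e$, it follows that $a_k\in[0,5\nu]$. Finally $\sum_{j\ge2}a_j\le1/K$, so the remaining probability is nonnegative. □

The second lemma controls the effect of a random relabeling. For a permutation $\pi$, write $A^\pi_{i,j}=A_{\pi(i),\pi(j)}$.

**Lemma 6.3.** *Let $A$ be symmetric and nonnegative, with zero diagonal and row sums at most $s\le1/100$. For a uniform permutation $\pi$ and an absolute constant $C$,*
$$\mathbb E\exp\Big(\sum_{k\ge1}\tfrac1k\operatorname{tr}\big[(AA^\pi)^k\big]\Big)\le\exp(Cs^2).$$

**Proof.** Put $\bar A=A+A^2$ and
$$X=\sum_{k\ge1}\ \sum_{i_1,\dots,i_{2k}\text{ distinct}}\bar A_{i_1,i_2}\bar A^\pi_{i_2,i_3}\cdots\bar A_{i_{2k-1},i_{2k}}\bar A^\pi_{i_{2k},i_1}.$$

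*Reduction to self-avoiding loops.* Let $X_l$ be the total weight of the rooted self-avoiding loops of length $l$ whose steps alternate between $A$ and $A^\pi$, starting with either. Every closed walk counted by $\operatorname{tr}[(AA^\pi)^k]$ contains such a loop with $l\ge2$, namely the one ending at its first repeated vertex. The loop starts at one of $2k$ positions. Given the loop, the rest of the walk has total weight at most $s^{2k-l}$. Thus
$$\sum_k\tfrac1k\operatorname{tr}\big[(AA^\pi)^k\big]\le\frac2{1-s}\sum_lX_l.$$

In a loop of odd length, the two steps at the root use the same matrix. Summing over the root bounds them by an entry of $A^2$ or $(A^2)^\pi$, which gives a term in the expansion of $X$. Loops of even length give the remaining terms that use only $A$ and $A^\pi$, counted twice. Hence $\sum_lX_l\le2X$, and the exponent in the lemma is at most $6X$.

*Comparison with an injection.* Let $B$ be $6\bar A$ padded with zeros to size $2N$. Its row sums are at most $b=12s\le1/2$. Let $\iota$ be a uniform injection of $\{1,\dots,N\}$ into $\{1,\dots,2N\}$. Define $Y$ like $X$, with $B_{i,j}$ and $B_{\iota(i),\iota(j)}$ in place of $\bar A_{i,j}$ and $\bar A^\pi_{i,j}$.

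The function $e^{6X}$ is a power series with nonnegative coefficients in the entries of $\bar A^\pi$. A product of $k$ entries involves $j\le2k$ distinct indices. Its expectation under $\pi$ equals its expectation under $\iota$ multiplied by
$$\frac{2N(2N-1)\cdots(2N-j+1)}{N(N-1)\cdots(N-j+1)}\le(2e)^j\le6^{2k}.$$
Each term of $X$ has equally many factors of the two kinds, so $\mathbb Ee^{6X}\le\mathbb Ee^{6Y}$.

*Sequential exposure.* Write $Y=\sum_{i\le N}Y_i$, where $Y_i$ collects the loops whose largest index is $i$. It depends only on $\iota(1),\dots,\iota(i)$. Rotate each loop, and reverse it if needed, so that it starts at $i$ and ends with a relabeled step. This gives
$$Y_i\le\sum_{j<i}G_{i,j}B_{\iota(j),\iota(i)},$$
where $G_{i,j}\ge0$ depends only on $\iota(1),\dots,\iota(i-1)$ and $\sum_jG_{i,j}\le\sum_k2kb^{2k-1}\le4b$. In particular $Y_i\le4b^2\le1$.

Given $\iota(1),\dots,\iota(i-1)$, the value $\iota(i)$ is uniform on more than $N$ points. The conditional mean of $Y_i$ is therefore at most $4b^2/N$. Since $e^{6y}\le1+e^6y$ on $[0,1]$, iterating gives $\mathbb Ee^{6Y}\le\exp(4e^6b^2)$. □

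**Proof of Theorem 5.1.** Consider part (i) first. In this proof the constants do not depend on $\sigma$. Let $K=kn$, where the integer constant $k\ge2$ is chosen below and satisfies $1-1/K\ge x_2$. For $N\ge N_0$ one has $N>K^3$. Let $\delta=c_1K^{-7}$ with $c_1$ a small constant.

*Step 1: the alternative parameter.* Write $\mathcal R=\mathcal R_\theta(n,N^{-1/2})$, and take an admissible $f$ with $|\mathcal If|\ge\mathcal R/2$. An affine function is controlled by its values at 1 and $x_0$, so one of $|\mathcal If(1)|$ and $|f(x_0)|$ is at least $c\mathcal R$. The function $xf$ is admissible by (3.1), and $\mathcal I(xf)(1)=f(x_0)$. One may therefore assume $|\mathcal If(1)|\ge c\mathcal R$.

Define $\theta'$ by
$$\tau_1'=\tau_1,\qquad\tau_2'=\tau_2,\qquad\lambda=1+\delta\,\mathcal If(1)/\tau_2,\qquad\tau_4'=\tau_4+\delta\,\mathcal If(0).$$
Then $\chi=1$ and $\ell'=\ell+\delta\mathcal If$. The two parameters have the same total responses, and $\theta'\in\Theta$ for small $c_1$. Since $\beta=\tau_3/(\tau_1+\tau_3)$, the inequalities in the statement hold.

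*Step 2: two networks with nearly equal direct responses.* Give $\theta'$ the network $W'=W[0]$ of Lemma 6.2. By (2.3), for any network $W$ and $x=x_\theta(\zeta)$,

$$(F_{\theta,\varphi_W}-F_{\theta',\varphi_{W'}})(\zeta)=\frac{x\,(\ell'\widetilde H-\ell H_W)(x)}{\tau_3(1-x)},\qquad\widetilde H(x)=\frac{H_{W'}(M(x))}{1-(1-\lambda)x}.\tag{6.3}$$

Define the target
$$H^*=\widetilde H\cdot\left(1-\delta\,\frac{f-\mathcal If}\ell\right),\qquad\text{so that}\qquad\ell'\widetilde H-\ell H^*=\delta f\widetilde H.$$
The quotient $(f-\mathcal If)/\ell$ is analytic and vanishes at 0. It is bounded by $C$, by the maximum principle. In particular $H^*(0)=1$.

For $|x|\le1-1/K$, one has $|M(x)-x|\le C\delta\le1/(2K)$. The coefficients of $H_{W'}$ lie in $[-1,1]$. On $\{|x|\le1-1/(2K)\}$, this function is therefore bounded by $2K$ and its derivative by $4K^2$. It follows that $|H^*-H_{W'}|\le CK^2\delta$ on $\{|x|\le1-1/K\}$. For small $c_1$, the Taylor polynomial $P^*$ of $H^*-H_{W'}$ at 0, of degree less than $K$, has coefficients bounded by $\nu/(2K)$.

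Lemma 6.2 matches only the first $K$ coefficients, and a fixed point corrects for the others. Let $\mathcal V$ be the set of real polynomials of degree at most $n$ that vanish at 0 and have coefficients bounded by $\nu/(2K)$. For $V\in\mathcal V$, put
$$R_V=H_{W[P^*+V]}-H^*-V,\qquad\Phi(V)=-x\,\mathcal T(R_V/x).$$

The function $R_V$ is $O(x^K)$ at 0. On $\{|x|\le x_2\}$ it is bounded by a constant independent of $k$. Hence $|R_V|\le C(x_1/x_2)^K$ on $\mathcal D$. By Lemma 6.1, the coefficients of $\Phi(V)$ are bounded by $C^n(x_1/x_2)^{kn}$. Fix $k$ so large that this is at most $\nu/(2K)$ for every $n$.

Then $\Phi$ maps the compact convex set $\mathcal V$ continuously into itself. By Brouwer's theorem it has a fixed point $V$. For $W=W[P^*+V]$, the function $H_W-H^*=V+R_V$ has a zero of order at least $n$ at $\beta$.

By (6.3) and (3.1), the first $n$ direct responses of $(\theta,W)$ and $(\theta',W')$ differ by at most $C\delta\|f\|_n$ in Euclidean norm. If $T>n$, then $\bar r^n\le1/N$, and the later responses are bounded by $L\bar r^{t-1}$. Therefore

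$$\sum_{t=1}^T(d_t-d_t')^2\le C/N.\tag{6.4}$$

*Step 3: the complete data.* Since $W$ is circulant, $E_t=\Pi_t-d_tI$ has zero diagonal, and its absolute row and column sums are at most $L\bar r^{t-1}$. Stack $E_1,\dots,E_T$ into an $NT\times N$ matrix $E$. Its operator norm is at most $L/(1-\bar r)$, which is less than $\sigma$ when $\sigma_0$ is large.

Let $e=(e_1,\dots,e_T)\sim\mathcal N(0,\sigma^2I-EE^{\top})$ be independent of $\xi$. Set $y_0=e_0=0$ and $y_t=\Pi_tz_1+e_t$. This is model (1.1) with $\alpha_i=0$ and $u_t=(I-\beta W)e_t-\rho e_{t-1}$. Assumption 4.1 holds with $\kappa=1$.

Put $U_t=y_t-\mu m_t\mathbf 1-d_t\xi=E_t\xi+e_t$. The vector $(\xi,U/\sigma)$ is centered Gaussian with covariance $I+\Gamma$, where
$$\Gamma=\frac1\sigma\begin{pmatrix}0&E^{\top}\\E&0\end{pmatrix}.$$
Let $\mathbb P$ be the mixture of this law over a uniform relabeling of the agents. Let $\mathbb Q$ be the law of the data under which $(\xi,U/\sigma)$ is standard Gaussian.

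Consider two centered Gaussian laws with covariances $I+\Gamma_1$ and $I+\Gamma_2$, where $\Gamma_1$ and $\Gamma_2$ have norm less than 1. Under the standard Gaussian law, the product of their likelihood ratios has expectation $\det(I-\Gamma_1\Gamma_2)^{-1/2}$. Consequently,
$$\int\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2d\mathbb Q=\mathbb E_\pi\det\Big(I-\sigma^{-2}\sum_tE_t^{\top}E_t^\pi\Big)^{-1}\le\mathbb E_\pi\exp\Big(\sum_k\tfrac1k\operatorname{tr}\big[(AA^\pi)^k\big]\Big).$$
Here $A=\sigma^{-1}\sum_t(|E_t|+|E_t|^{\top})$, with entrywise absolute values. Its row sums are at most $C/\sigma$. By Lemma 6.3 and the Cauchy–Schwarz inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $C/\sigma$. The same bound holds for the laws $\mathbb P'$ and $\mathbb Q'$ built from $(\theta',W')$.

Since $m_t=m_t'$, the Kullback–Leibler divergence between $\mathbb Q$ and $\mathbb Q'$ equals $N\sum_t(d_t-d_t')^2/(2\sigma^2)$. By (6.4) it is at most $C/\sigma^2$. Pinsker's inequality and the triangle inequality show that $\mathbb P$ and $\mathbb P'$ are within $C/\sigma$, which is at most $1/4$ for $\sigma\ge\sigma_0$. This proves (i).

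*Part (ii).* Now $\ell$ has no zero in the closed unit disk, and still $\tau_2\ne0$. Identities (2.2) and (2.3) and Lemma 6.1 did not use $|\gamma|<|\eta|$. Take $x_1=\beta/(1-\rho)$. Define $\theta'$ by $\lambda=1+\delta/\tau_2$, leaving $\tau_1,\tau_2,\tau_4$ unchanged. Then $\ell'=\ell+\delta x$, and both $|\beta'-\beta|$ and $|\theta'-\theta|_2$ are of order $\delta$.

The target $H^*=\widetilde H\cdot(1+\delta x/\ell)$ satisfies $\ell'\widetilde H-\ell H^*=0$. The quotient $x/\ell$ is analytic, bounded and zero at the origin, which is all that Step 2 requires of it. Steps 2 and 3 then apply, with $L$ a bound for the two parameters. □

**Proof of Theorem 5.2.** Take the complete network with equal weights. It acts as $w=-1/(N-1)$ on the orthogonal complement of $\mathbf 1$. Put
$$\beta'=\beta+\delta,\qquad(\rho',\eta',\gamma')=\frac{1-\beta'w}{1-\beta w}\,(\rho,\eta,\gamma).$$
Then $\Pi_k$ and $\Pi_k'$ agree on that complement. Hence, for small $\delta$, $\theta'\in\Theta$ and
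$$\sum_k\|\Pi_k-\Pi_k'\|_F^2=\sum_k(m_k-m_k')^2\le C\delta^2.$$

Under each parameter, choose the fixed effects and errors so that the vectors $y_t-\sum_k\Pi_k\xi_{t+1-k}$ are i.i.d. $\mathcal N(0,\sigma^2I/2)$ and independent of $z$. Assumption 4.1 holds. Even if the whole path of $z$ is observed, the Kullback–Leibler divergence between the two laws is at most $C(T+1)\delta^2/\sigma^2$. Take $\delta=cT^{-1/2}$ and apply Pinsker's inequality. □
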